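# Extreme directions of extremal graphical models on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional tail models are kept tractable in two ways. One lists the groups of variables that can be large together, the *extreme directions*. The other imposes conditional independence along a graph. Without a graph, every collection of groups that covers the variables can occur. With a graph, extreme directions are known to be connected, and constructions are available when the graph is decomposable.

We determine, for every finite graph, exactly which collections occur. For general exponent measures, the criterion is closure under a grafting operation, and all connected sets can be extreme directions at once. For densities that are positive on each charged sub-face, the criterion is an exchange property together with the solvability of a linear system, and a mixture Hüsler–Reiss model then always exists. Both criteria can be decided in polynomial time.

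We also obtain two obstructions for spatial models. If a model with positive densities lets every connected region of a network be an extreme direction, its graph contains a clique larger than the treewidth of the network, and this bound is attained. On the nearest-neighbour lattice in dimension at least two, a model with all the lattice symmetries has no finite extreme directions other than single sites, whether or not it has a density.

## 1 Introduction

A flood seldom reaches every gauge of a river basin, and a storm covers only part of a map. A model for the joint tail of $\boldsymbol X=(X_1,\dots,X_d)$ should therefore specify which groups of components can be extreme while the others are not. Such a group is called an *extreme direction*. Methods for finding these groups in data include those of Goix et al. (2017), Simpson et al. (2020) and Mourahib, Kiriliouk and Segers (2026). On the modelling side, Mourahib, Kiriliouk and Segers (2025) show that any collection of groups covering $\{1,\dots,d\}$ is the set of extreme directions of a multivariate generalized Pareto (mgp) distribution. Their construction is a mixture model, whose factors can be taken from the Hüsler–Reiss family. They close by suggesting its use in graphical models.

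Graphical models for extremes were introduced by Engelke and Hitz (2020) for the single extreme direction $\{1,\dots,d\}$. In that case, Hüsler–Reiss models exist on every connected graph (Hentschel et al., 2025). Engelke et al. (2025) extend the Markov property to arbitrary exponent measures and prove, in their Corollary 6.3, that every extreme direction is then connected in the graph. The work closest to ours is Mourahib, Engelke and Segers (2026, Theorem 3.1). On a decomposable graph, they combine consistent clique densities into a Markov model whose extreme directions are the connected sets with an admissible trace on every clique.

This leaves a basic question, in particular for the cycles and lattices that arise in spatial applications: *given a graph, which collections of extreme directions are possible?* It asks when two of the main notions of sparsity for extremes (Engelke and Ivanovs, 2021) can hold together. We answer it for all finite graphs.

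The answer depends on the class of models. Among all exponent measures, a collection is possible if and only if its members are connected and it is closed under grafting (Theorem 3.2). In particular, the connectivity restriction is sharp on every graph. The usual parametric families have a density that is positive on each charged sub-face, and for such measures the answer is more restrictive (Theorem 4.2). One of the conditions has no counterpart for ordinary Markov random fields: the tail index, which is common to all extreme directions, has to be a sum of local contributions.

The restrictions matter in spatial modelling. With positive densities, all connected sets can be extreme directions only if the graph is decomposable (Corollary 4.6). Adding edges helps only at a price. On an $n\times n$ grid of sites, any graph that accommodates all connected regions contains a clique of $n+1$ sites (Theorem 4.7). For symmetric stationary models on lattices, we find strong restrictions with no assumption on densities (Theorem 5.1).

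Several of our tools have precedents. Independence of increments across cut vertices is familiar from Markov trees and block graphs (Segers, 2020; Asenova and Segers, 2023). The exchange property adapts the notion of a topological Markov field (Chandgotia et al., 2014). Storing information in the value of a conditioning variable is a device also used by Shah and Peters (2020). The clique bound combines a Möbius inversion in the style of Grimmett (1973) with the duality theorem of Seymour and Thomas (1993). The mirror argument on lattices is in the spirit of reflection positivity (Fröhlich et al., 1978).

Section 2 collects the background. Section 3 treats general exponent measures, and Section 4 treats positive densities. Section 5 concerns lattices and Section 6 concludes. The appendices contain the proofs.

## 2 Background

**Notation.** Let $D=\{1,\dots,d\}$ and let $G$ be an undirected graph on $D$. A subset of $D$ is *connected* if it is non-empty and induces a connected subgraph. Its *components* are those of the induced subgraph. A *clique* is a set of pairwise adjacent vertices, not necessarily maximal. We write $N(j)$ for the set of neighbours of $j$, and $N[j]=N(j)\cup\{j\}$. Two sets are *non-adjacent* if they are disjoint and no edge joins them. A *separation* is a partition $(A,S,B)$ of $D$, with empty parts allowed, such that $A$ and $B$ are non-adjacent. The graph is *decomposable* if every cycle of length at least four has a chord. For standard facts on graphs, see Diestel (2017).

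A *covering collection* is a family of non-empty subsets of $D$ with union $D$. The symbol $\triangle$ denotes symmetric difference, $\ll$ denotes absolute continuity, and $\boldsymbol e_j$ is the $j$-th unit vector.

### 2.1 Exponent measures and extreme directions

We work on the Gumbel scale. An *exponent measure* is a Borel measure $\Lambda$ on $[-\infty,\infty)^D\setminus\{-\boldsymbol\infty\}$ such that
$$
\Lambda(\,\cdot+t\boldsymbol 1)=e^{-t}\Lambda(\,\cdot\,)\quad(t\in\mathbb R),\qquad 0<\Lambda(y_j>0)<\infty\quad(j\in D). \tag{2.1}
$$
Its normalized restriction to $\{\max\boldsymbol y>0\}$ is the law of an mgp random vector $\boldsymbol Y$. Let $P_v$ be the law of $\boldsymbol Y$ given $Y_v>0$. Shifting coordinate $j$ by $-\ln\Lambda(y_j>0)$ standardizes the margins and affects none of the properties studied below.

For non-empty $J\subseteq D$, define the sub-face
$$
\mathbb A_J=\{\boldsymbol y:\ y_j>-\infty\text{ iff }j\in J\}.
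$$
The set $J$ is an *extreme direction* if $\Lambda(\mathbb A_J)>0$. The extreme directions form a covering collection $\mathcal R(\Lambda)$. Densities are taken with respect to $\upsilon$, the sum of the Lebesgue measures on the sub-faces. We call $\Lambda$ *positive* if it has a density $\lambda$ that is positive almost everywhere on $\mathbb A_J$ for each $J\in\mathcal R(\Lambda)$. The mixture logistic and mixture Hüsler–Reiss models are positive.

A *mixture Hüsler–Reiss measure* with extreme directions $\mathcal R$ has density
$$
\lambda(\boldsymbol y)=\exp\Big\{c(J)-\sum_{j\in J}b_j(J)y_j-\frac12\sum_{i,j\in J}\Theta_{ij}(J)y_iy_j\Big\},\qquad \boldsymbol y\in\mathbb A_J,\ J\in\mathcal R, \tag{2.2}
$$
and zero elsewhere. Here $\sum_{j\in J}b_j(J)=1$, and $\Theta(J)$ is a symmetric positive semi-definite matrix whose kernel consists of the constant vectors. Coefficients with an index outside $J$ are set to zero.

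Up to standardization, (2.2) is the model of Mourahib, Kiriliouk and Segers (2025, Section 4.2.2) with one factor per extreme direction; compare Ho and Dombry (2019). To see this, put $a_j=\Lambda(\mathbb A_J\cap\{y_j>0\})$ and shift $\mathbb A_J$ by $-\ln\boldsymbol a$. Each set $\{y_j>0\}$ in this sub-face then has mass one. On it, $\boldsymbol y_J-y_j$ is Gaussian with variogram $\Gamma_{ik}=(\boldsymbol e_i-\boldsymbol e_k)^\top\Theta(J)^+(\boldsymbol e_i-\boldsymbol e_k)$, where $+$ denotes the pseudo-inverse. Equality of the masses forces the mean $-\Gamma_{\cdot j}/2$. The factor is thus Hüsler–Reiss, and $\boldsymbol a$ is its column in the coefficient matrix.

### 2.2 Extremal graphical models

**Definition 2.1.** An exponent measure is *Markov* with respect to $G$ if, for every separation $(A,S,B)$ and every $v\in D$, the vectors $\boldsymbol Y_A$ and $\boldsymbol Y_B$ are conditionally independent given $\boldsymbol Y_S$ under $P_v$.

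This is the global Markov property of Engelke et al. (2025), by their Proposition 3.5, Theorem 4.1 and Remark 4.2.

**Definition 2.2.** A covering collection $\mathcal R$ is *compatible* with $G$ if $\mathcal R=\mathcal R(\Lambda)$ for some Markov exponent measure $\Lambda$. It is *positively compatible* if $\Lambda$ can be chosen positive.

The next lemma is essentially Corollary 6.3 and Theorem 4.6 of Engelke et al. (2025). We include a proof that also covers the infinite graphs of Section 5.

**Lemma 2.3.**

(i) *The extreme directions of a Markov exponent measure are connected.*

(ii) *Let $\Lambda$ have a density $\lambda$ that vanishes on $\mathbb A_J$ for all disconnected $J$. Suppose that, for every separation $(A,S,B)$,*
$$
\lambda(\boldsymbol y_A,\boldsymbol y_S,\boldsymbol y_B)\,\lambda(\boldsymbol y'_A,\boldsymbol y_S,\boldsymbol y'_B)=\lambda(\boldsymbol y_A,\boldsymbol y_S,\boldsymbol y'_B)\,\lambda(\boldsymbol y'_A,\boldsymbol y_S,\boldsymbol y_B) \tag{2.3}
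$$
*whenever $\boldsymbol y_S$ has a finite coordinate. Then $\Lambda$ is Markov.*

## 3 Extreme directions of general Markov models

Two extreme events that take the same values on a separator can be recombined into a third. The difficulty is to decide when they are forced to take the same values. On a single vertex, homogeneity forces this. On a larger set, they may have disjoint supports, unless both inherited that part from a common ancestor. We track ancestry by colours.

### 3.1 Definition and characterization

A set $F$ with $|F|\ge2$ is *non-separable* if $F$ and all the sets $F\setminus\{v\}$ are connected. The *blocks* of a connected set $J$ are its maximal non-separable subsets, so a singleton has none. Each edge within $J$ lies in exactly one block. Joining each block to the vertices it contains gives a tree $T(J)$. In particular,
$$
\sum_{F\text{ block of }J}(|F|-1)=|J|-1. \tag{3.1}
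$$
A *coloured set* $(J,\kappa)$ is a connected set $J$ with a colour $\kappa(F)$ on each of its blocks.

**Definition 3.1.** Let $(J,\kappa)$ and $(J',\kappa')$ be coloured sets. A *core* is a set
$$
C=\{v\}\cup F_1\cup\dots\cup F_k,\qquad k\ge0,
$$
where $v\in J\cap J'$, each *core block* $F_i$ is a block of both $J$ and $J'$ with $\kappa(F_i)=\kappa'(F_i)$, and each $F_i$ meets $\{v\}\cup F_1\cup\dots\cup F_{i-1}$. Suppose that $(J\cup J')\setminus C$ is the union of non-adjacent, possibly empty, sets $A$ and $B$. The *graft* is
$$
J''=(J\cap A)\cup C\cup(J'\cap B). \tag{3.2}
$$
Its blocks are the blocks of $J$ inside $A\cup C$ and the blocks of $J'$ inside $B\cup C$ (Lemma B.1). They keep their colours.

Let $\mathcal R$ be a covering collection of connected sets. Give every block of each $I\in\mathcal R$ the colour $I$. Let $\mathcal K$ be the smallest family of coloured sets that contains these and is closed under grafting. Write $\overline{\mathcal R}$ for the collection obtained from $\mathcal K$ by forgetting the colours.

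**Theorem 3.2.** *Let $G$ be any graph on $D$ and let $\mathcal R$ be a covering collection of connected sets.*

(i) *If $\Lambda$ is Markov and $\mathcal R\subseteq\mathcal R(\Lambda)$, then $\overline{\mathcal R}\subseteq\mathcal R(\Lambda)$.*

(ii) *There is a Markov exponent measure $\Lambda$ with $\mathcal R(\Lambda)=\overline{\mathcal R}$. It can be chosen to have an infinitely differentiable density on every sub-face.*

*Consequently, a covering collection $\mathcal R$ is compatible with $G$ if and only if its members are connected and $\overline{\mathcal R}=\mathcal R$.*

Every covering collection of connected sets thus has a unique smallest compatible extension. Moreover, singular models, such as max-linear ones, realize no more collections than models with smooth densities.

**Example 3.3.** On the path $1-2-3$, let $\mathcal R=\{\{1,2\},\{2,3\}\}$. Grafting along the core $\{2\}$ produces $\{2\}$ and $\{1,2,3\}$. These two sets complete $\mathcal R$ to $\overline{\mathcal R}$.

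### 3.2 Consequences

When each variable can be extreme on its own, the criterion has a closed form.

**Corollary 3.4.** *A collection $\mathcal R$ containing all singletons is compatible with $G$ if and only if*
$$
\mathcal R=\{J\text{ connected}:\ \text{every block of }J\text{ belongs to }\mathcal F\}
$$
*for some family $\mathcal F$ of non-separable sets. In particular, on every graph, the collection of all connected sets is compatible.*

The family $\mathcal K$ may be exponentially large, but it need not be enumerated.

**Proposition 3.5.** *Compatibility of $\mathcal R$ with $G$ can be decided in time polynomial in $d$ and $|\mathcal R|$.*

## 4 Extreme directions of models with positive densities

The densities constructed for Theorem 3.2 have restricted supports: the difference between two extreme coordinates reveals the blocks that link them. Positivity rules this out, and the classification changes.

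### 4.1 Definition and characterization

**Definition 4.1.** An *exchange* in $\mathcal R$ is a triple $(J,J',K)$ such that $J,J'\in\mathcal R$ intersect and $K$ is a union of components of $J\triangle J'$. The collection is *closed under exchanges* if $J\triangle K$ and $J'\triangle K$ belong to $\mathcal R$ for every exchange. In that case, a function $f:\mathcal R\to\mathbb R$ is *additive* if
$$
f(J)+f(J')=f(J\triangle K)+f(J'\triangle K) \tag{4.1}
$$
for every exchange. It is *local at $j$* if it is additive and depends on $J$ only through $J\cap N[j]$.

A clique $Q$ meets at most one component of $J\triangle J'$. Every function of $J\cap Q$ therefore satisfies (4.1), and it is local at each $j\in Q$.

**Theorem 4.2.** *For any graph $G$ on $D$ and any covering collection $\mathcal R$, the following statements are equivalent.*

1. *$\mathcal R$ is positively compatible with $G$.*
2. *$\mathcal R$ is the set of extreme directions of a Markov mixture Hüsler–Reiss measure.*
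3. *The following three conditions hold.*
   - (P1) *The members of $\mathcal R$ are connected.*
   - (P2) *$\mathcal R$ is closed under exchanges.*
   - (P3) *There are functions $b_j:\mathcal R\to\mathbb R$, $j\in D$, such that $b_j$ is local at $j$, $b_j(J)=0$ for $j\notin J$, and*
$$
\sum_{j\in J}b_j(J)=1,\qquad J\in\mathcal R. \tag{4.2}
$$

Components can be exchanged one at a time, so (P2) and (4.1) need only be checked when $K$ is a single component. Condition (P3) is then a linear system of polynomial size. Positive compatibility is thus also decidable in polynomial time.

The set (3.2) equals $J\triangle K$ with $K=(J\triangle J')\cap B$. Conditions (P1) and (P2) alone therefore imply compatibility. They do not imply positive compatibility.

**Example 4.3 (Hexagon).** Let $G$ be the cycle on $1,\dots,6$. Let $\mathcal R$ consist of the seven non-empty unions of $J_1=\{1,2\}$, $J_2=\{3,4\}$ and $J_3=\{5,6\}$. These sets are connected, and so are their non-empty symmetric differences. Hence (P1) and (P2) hold. Each $N[j]$ misses one of the three pairs, so functions as in (P3) would satisfy
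$$
\sum_i b_j(J_i)-\sum_{i<k}b_j(J_i\cup J_k)+b_j(D)=0 .
$$
Summing over $j$ gives $3-3+1=0$, which is false. The collection is compatible with $G$, but no positive model realizes it.

**Example 4.4 (Euler characteristic).** With sums running over non-empty cliques $Q$, put
$$
\operatorname{eu}(J)=\sum_{Q\subseteq J}(-1)^{|Q|-1},\qquad b_j(J)=\sum_{j\in Q\subseteq J}\frac{(-1)^{|Q|-1}}{|Q|}.
$$
Then $b_j$ is local at $j$ and $\sum_jb_j(J)=\operatorname{eu}(J)$, a discrete Gauss–Bonnet formula (Knill, 2011). So (P3) holds whenever all members of $\mathcal R$ have Euler characteristic one.

On a decomposable graph, $\operatorname{eu}(J)$ is the number of components of $J$. Indeed, every non-empty $J$ then has a vertex whose neighbours in $J$ form a clique. Deleting it lowers both quantities by one if it is isolated, and changes neither otherwise. Condition (P3) is therefore a restriction only on non-decomposable graphs.

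### 4.2 Mixture Hüsler–Reiss graphical models

We can also describe all Markov measures of the form (2.2).

**Proposition 4.5.** *The measure with density (2.2) is Markov if and only if $\mathcal R$ satisfies* (P1) *and* (P2) *and the following conditions hold:*

- *$c$ is additive;*
- *$b_j$ and $\Theta_{ij}$ are local at $j$, for all $i,j\in D$;*
- *$\Theta_{ij}\equiv0$ whenever $i\notin N[j]$.*

For a given collection, the Markov property is thus a linear constraint on the natural parameters. For $\mathcal R=\{D\}$, it reduces to the zero pattern of the precision matrix (Hentschel et al., 2025).

### 4.3 Models in which every connected region can be extreme

**Corollary 4.6.** *The following statements are equivalent.*

1. *$G$ is decomposable.*
2. *The collection of all connected sets is positively compatible with $G$.*
3. *Some positive Markov measure has every edge of $G$ among its extreme directions.*

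The implication from 1 to 2 also follows from Mourahib, Engelke and Segers (2026, Theorem 3.1). The converse shows that their restriction to decomposable graphs is needed for this conclusion.

Now let $H$ be a physical network on $D$, and suppose that an extreme event may occupy any region that is connected in $H$. We are free to choose the conditional independence graph $G$ and to allow further extreme directions. The *treewidth* $\operatorname{tw}(H)$ is the smallest $k$ such that $H$ is contained in a decomposable graph whose cliques have at most $k+1$ vertices.

**Theorem 4.7.** *Let $G$ and $H$ be graphs on $D$. Let $\Lambda$ be positive and Markov with respect to $G$. If every set that is connected in $H$ is an extreme direction of $\Lambda$, then $G$ contains a clique with $\operatorname{tw}(H)+1$ vertices. For every $H$, there are such $G$ and $\Lambda$ for which $G$ has no larger clique.*

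The graph $G$ is not assumed decomposable. The $n\times n$ grid has treewidth $n$ for $n\ge2$, so it requires a clique of size $\sqrt d+1$. Without positivity, Corollary 3.4 allows $G=H$, whose cliques have at most two vertices.

## 5 Stationary models on lattices

In this section, $D=\mathbb Z^m$. Condition (2.1) and Definition 2.1 keep their meaning, with $P_v$ the normalized restriction of $\Lambda$ to $\{y_v>0\}$. Finite extreme directions represent events of bounded extent. The measure may also charge configurations with infinitely many finite coordinates.

Distinct sites are adjacent in the *rook graph* if their $\ell_1$-distance is one, and in the *queen graph* if their $\ell_\infty$-distance is one. A measure that is Markov for the rook graph is Markov for the queen graph. Call $\Lambda$ *symmetric* if it is invariant under the translations of $\mathbb Z^m$ and the reflections $x_i\mapsto-x_i$. Call it *isotropic* if it is also invariant under permutations of the $m$ axes.

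A *box* is a product of finite non-empty integer intervals. Its *frame* is the union of the segments obtained by fixing all coordinates but one at an endpoint. In the plane, this is the perimeter.

**Theorem 5.1.** *Let $\Lambda$ be a symmetric exponent measure indexed by $\mathbb Z^m$.*

(i) *Suppose that $\Lambda$ is Markov for the queen graph. Then every finite extreme direction contains the frame of its bounding box. Moreover, if $\Lambda(y_0>0,\,y_x>0)=0$ for all but finitely many $x$, then this holds for all $x\ne0$.*

(ii) *Suppose that $\Lambda$ is Markov for the rook graph. Then the finite extreme directions are segments, all parallel to one axis. If $\Lambda$ is isotropic and $m\ge2$, they are singletons.*

No density is assumed, and the proof uses only separations with $A$ and $B$ finite. In the plane, bounded events are therefore rectangles, possibly with holes. Diagonal neighbours are enough to make rectangles possible.

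**Proposition 5.2.** *There is an isotropic exponent measure, Markov for the queen graph, that has a density of the form (2.2) with $\mathcal R$ the collection of all boxes.*

## 6 Conclusion

We have characterized the extreme directions of extremal graphical models on every finite graph, both in general and under positivity. Mixture Hüsler–Reiss models realize every collection that any positive model can. An estimated collection of extreme directions can be checked against a candidate graph in polynomial time, before any parameter is fitted.

For spatial data, Theorem 4.7 shows that positive densities, small cliques and events of arbitrary connected shape cannot be combined. We have not studied estimation, for which the linear parametrization in Proposition 4.5 is a natural starting point. We also leave open the classification of stationary lattice models without reflection symmetry or with larger neighbourhoods.

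## A Proofs of Section 2

In this appendix, $D$ may be countable. Extreme directions are then understood to be finite, and $\upsilon$ is the sum over finite $J$.

If a Borel set $M$ is invariant under the shifts $\boldsymbol y\mapsto\boldsymbol y+t\boldsymbol 1$, then (2.1) gives
$$
\Lambda(M\cap\{y_v>t\})=e^{-t}\Lambda(M\cap\{y_v>0\}).
$$
Hence, under $P_v$, the variable $Y_v$ is unit exponential and independent of $\boldsymbol Y-Y_v$. Letting $t\to-\infty$ shows that, for $v\in J$, a shift-invariant subset of $\mathbb A_J$ is $\Lambda$-null if and only if it is $P_v$-null.

The *profile* $[\boldsymbol y]_U$ is the class of $\boldsymbol y_U\in\mathbb R^U$ modulo constant vectors. For an extreme direction $J$ and $v\in J$, put $P_{v,J}=P_v(\,\cdot\mid\mathbb A_J)$. Under this law, $Y_v$ is unit exponential and independent of $[\boldsymbol Y]_J$. The laws of $[\boldsymbol Y]_J$ obtained from different $v\in J$ have the same null sets. Fix one of them and call it $\nu_J$.

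Call a random profile on $J$ *admissible* if $J$ is an extreme direction and the law of the profile is absolutely continuous with respect to $\nu_J$. If $\boldsymbol W$ takes values in $\mathbb A_J$, and $W_v$ is unit exponential and independent of $[\boldsymbol W]_J$ for some $v\in J$, then
$$
[\boldsymbol W]_J\text{ is admissible}\iff\mathcal L(\boldsymbol W)\ll P_v, \tag{A.1}
$$
where $\mathcal L$ denotes the law. Finally, $\mathbb A_J$ is a product set. The conditional independences in Definition 2.1 therefore remain valid under $P_{v,J}$.

*Proof of Lemma 2.3.* (i) Suppose that an extreme direction $J$ is the union of non-adjacent sets $A\ni v$ and $B\ni u$. Under $P_{v,J}$, the vector $\boldsymbol Y_{D\setminus J}$ is constant, so $Y_u$ and $Y_v$ are independent. For every real $x$, homogeneity then gives
$$
P_{v,J}(Y_u>x)=P_{v,J}(Y_u>x\mid Y_v>t)=P_{v,J}(Y_u>x-t)\to1,\qquad t\to\infty .
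$$
This is impossible, since $Y_u$ is finite.

(ii) Let $f$ be the density of $P_v$, proportional to $\lambda\,\mathbf 1\{y_v>0\}$. It satisfies (2.3) when $\boldsymbol y_S$ has a finite coordinate. Suppose $\boldsymbol y_S$ has none. If $v\in S$, then $f$ vanishes. If $v\in A$, then $f$ vanishes unless $\boldsymbol y_B=-\boldsymbol\infty$, and similarly for $v\in B$. So $f$ satisfies (2.3) in all cases.

The measure $\upsilon+\delta_{-\boldsymbol\infty}$ is the product of its analogues on $A$, $S$ and $B$. Integrating (2.3) over $(\boldsymbol y'_A,\boldsymbol y'_B)$ gives $f\,f_S=f_{A\cup S}\,f_{S\cup B}$ for the marginal densities. This is the required conditional independence. ∎

**Lemma A.1.** *Let $\Lambda$ be Markov, let $J,J'$ be extreme directions, and let $v\in C\subseteq J\cap J'$. Let $(J\cup J')\setminus C$ be the union of non-adjacent sets $A$ and $B$, and define $J''$ by (3.2).*

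(i) *Let $\boldsymbol W\in\mathbb A_J$ and $\boldsymbol W'\in\mathbb A_{J'}$ be random vectors whose laws are absolutely continuous with respect to $P_v$. Suppose that $\boldsymbol W_C=\boldsymbol W'_C$, and that $\boldsymbol W_A$ and $\boldsymbol W'_B$ are conditionally independent given $\boldsymbol W_C$. Let $\boldsymbol W''\in\mathbb A_{J''}$ agree with $\boldsymbol W$ on $A\cup C$ and with $\boldsymbol W'$ on $B$. Then $\mathcal L(\boldsymbol W'')\ll P_v$. In particular, $J''$ is an extreme direction.*

(ii) *If the laws of $\boldsymbol Y_C$ under $P_{v,J}$ and $P_{v,J'}$ are not mutually singular, then $J''$ is an extreme direction.*

*Proof.* (i) Put $S=D\setminus(A\cup B)$, so that $\boldsymbol W_S=\boldsymbol W'_S=\boldsymbol W''_S$. By the Markov property,
$$
P_v(\mathrm d\boldsymbol y)=\pi(\mathrm d\boldsymbol y_S)\,\alpha(\boldsymbol y_S,\mathrm d\boldsymbol y_A)\,\beta(\boldsymbol y_S,\mathrm d\boldsymbol y_B)
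$$
for probability kernels $\alpha$ and $\beta$. Let $f$, $g$ and $h$ be the densities of $\boldsymbol W_{A\cup S}$, $\boldsymbol W'_{S\cup B}$ and $\boldsymbol W_S$ with respect to the corresponding margins of $P_v$. Given $\boldsymbol W''_S$, the vectors $\boldsymbol W''_A$ and $\boldsymbol W''_B$ are independent, with laws $(f/h)\alpha$ and $(g/h)\beta$. So $\boldsymbol W''$ has density $\mathbf 1\{h>0\}fg/h$ with respect to $P_v$.

(ii) Some probability measure is absolutely continuous with respect to both laws. Draw $\boldsymbol W_C=\boldsymbol W'_C$ from it. Complete $\boldsymbol W$ and $\boldsymbol W'$ independently, using the conditional distributions of $P_{v,J}$ and $P_{v,J'}$ given $\boldsymbol Y_C$, and apply (i). ∎

## B Proofs of Section 3

**Lemma B.1.** *In Definition 3.1, a non-core block of $J$ or $J'$ has at most one vertex in $C$. Its other vertices lie all in $A$ or all in $B$; we say that it is on side $A$ or on side $B$. The set $J''$ is connected. Its blocks are the core blocks, the blocks of $J$ on side $A$, and the blocks of $J'$ on side $B$.*

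*Proof.* The vertices of $C$ and the core blocks form a subtree $T_0$ of $T(J)$. A further block $F$ with two vertices in $C$ would close a cycle in $T(J)$. So $F\setminus C$ is connected and lies on one side. Blocks that share a vertex outside $C$ are on the same side. Each branch of $T(J)$ hanging from $T_0$ is therefore on one side, and the same holds for $T(J')$.

Attach to $T_0$ the branches of $T(J)$ on side $A$ and those of $T(J')$ on side $B$. The result is a tree, and it is the incidence graph between $J''$ and the listed sets. Every edge within $J''$ lies in one of these sets, because $A$ and $B$ are non-adjacent. Hence $J''$ is connected and each of its cycles stays within one listed set. As the listed sets are non-separable, they are the blocks. ∎

*Proof of Theorem 3.2(i).* Because $T(J)$ is a tree, a profile on a connected set $J$ amounts to a free choice of a profile on each block. For $I\in\mathcal R$ and $U\subseteq I$, let $\nu_{I,U}$ be the law of the profile on $U$ under $\nu_I$. Take independent random profiles $\xi_{F,I}\sim\nu_{I,F}$, one for each $I\in\mathcal R$ and each block $F$ of $I$.

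For $(J,\kappa)\in\mathcal K$, let $\xi(J,\kappa)$ be the profile on $J$ that equals $\xi_{F,\kappa(F)}$ on each block $F$. We show that all these profiles are admissible, which proves the claim.

*Initial sets.* Let $I\in\mathcal R$. There is nothing to prove if $I$ is a singleton. Otherwise, order its blocks so that each $F_i$, $i\ge2$, meets $U_{i-1}=F_1\cup\dots\cup F_{i-1}$ in exactly one vertex $u_i$. Then $I\setminus\{u_i\}$ is the union of two non-adjacent sets, containing $U_{i-1}\setminus\{u_i\}$ and $F_i\setminus\{u_i\}$ respectively.

Under $P_{u_i,I}$, the profiles on $U_{i-1}$ and $F_i$ are thus conditionally independent given $Y_{u_i}$. They are jointly independent of $Y_{u_i}$, so they are independent. It follows that $\nu_{I,U_i}$ has the same null sets as $\nu_{I,U_{i-1}}\otimes\nu_{I,F_i}$. By induction, $\nu_I$ has the same null sets as $\bigotimes_i\nu_{I,F_i}$, as required.

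*Grafts.* Suppose that $\xi(J,\kappa)$ and $\xi(J',\kappa')$ are admissible, and consider a graft $(J'',\kappa'')$ with core $C\ni v$. Let $Z$ be unit exponential and independent of all the $\xi_{F,I}$. Let $\boldsymbol W\in\mathbb A_J$ and $\boldsymbol W'\in\mathbb A_{J'}$ have these two profiles and satisfy $W_v=W'_v=Z$.

Then $\boldsymbol W_C=\boldsymbol W'_C$, and this vector generates the same $\sigma$-field as $Z$ and the profiles of the core blocks. Beyond that, $\boldsymbol W_A$ depends only on blocks on side $A$, and $\boldsymbol W'_B$ only on blocks on side $B$. They are therefore conditionally independent given $\boldsymbol W_C$. The vector $\boldsymbol W''$ of Lemma A.1(i) has profile $\xi(J'',\kappa'')$. By that lemma and (A.1), this profile is admissible. ∎

*Proof of Theorem 3.2(ii).* *Construction.* Number the triples $(F,I,v)$, with $I\in\mathcal R$, $F$ a block of $I$ and $v\in F$, by distinct positive integers $n(F,I,v)$. Put $\phi_{F,I}(v)=2d\cdot3^{n(F,I,v)}$. Let $\eta\ge0$ be a smooth even function that is positive exactly on $(-1,1)$. Define
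$$
g_{F,I}(\boldsymbol y)=\prod_{v\in F}e^{(1-1/|F|)y_v}\prod_{\text{edges }\{u,v\}\subseteq F}\eta\big(y_u-y_v-\phi_{F,I}(u)+\phi_{F,I}(v)\big).
$$
For $(J,\kappa)\in\mathcal K$, let $\lambda_{J,\kappa}$ vanish outside $\mathbb A_J$, and on $\mathbb A_J$ put
$$
\lambda_{J,\kappa}(\boldsymbol y)=\prod_{v\in J}e^{-y_v}\prod_{F\text{ block of }J}g_{F,\kappa(F)}(\boldsymbol y). \tag{B.1}
$$
Let $\lambda$ be the sum of these finitely many functions. By (3.1), $\lambda(\boldsymbol y+t\boldsymbol 1)=e^{-t}\lambda(\boldsymbol y)$. Each $\lambda_{J,\kappa}$ is positive on a non-empty open set, on which differences of coordinates are bounded. So $\lambda$ is the density of an exponent measure with extreme directions $\overline{\mathcal R}$. By Lemma 2.3(ii), it remains to verify (2.3).

*Decoding.* Suppose $\lambda_{J,\kappa}(\boldsymbol y)>0$. For distinct $u,v\in J$, let $u=u_0,F_1,u_1,\dots,F_k,u_k=v$ be the path in $T(J)$. Summing along edges inside the blocks and using (3.1) gives
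$$
\Big|y_v-y_u-\sum_{i=1}^k\big\{\phi_{F_i,\kappa(F_i)}(u_i)-\phi_{F_i,\kappa(F_i)}(u_{i-1})\big\}\Big|<d .
$$
The sum is $2d$ times a signed sum of distinct powers of three, and such expansions are unique. Hence the number $y_v-y_u$ determines the blocks on the path and their colours. Taking $u,v$ in one block shows that at most one term of $\lambda$ is positive at any point.

*Verification of (2.3).* Fix a separation $(A,S,B)$ and points $\boldsymbol y,\boldsymbol y'$ that agree on $S$ and have a finite coordinate there. Put $\boldsymbol y''=(\boldsymbol y_A,\boldsymbol y_S,\boldsymbol y'_B)$ and $\boldsymbol y'''=(\boldsymbol y'_A,\boldsymbol y_S,\boldsymbol y_B)$. The two sides of (2.3) play symmetric roles, so we may assume that $\lambda(\boldsymbol y)\lambda(\boldsymbol y')>0$. Let $(J,\kappa)$ and $(J',\kappa')$ be the corresponding coloured sets.

Fix $u\in J\cap S=J'\cap S$. For every other $v\in J\cap S$, we have $y_v-y_u=y'_v-y'_u$. The paths from $u$ to $v$ in $T(J)$ and $T(J')$ therefore have the same blocks with the same colours. The union of $\{u\}$ and all these blocks is a core $C$ containing $J\cap S$.

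The sets $A$ and $B$ split $(J\cup J')\setminus C$ into non-adjacent parts. The two resulting grafts $(J'',\kappa'')$ and $(J''',\kappa''')$ belong to $\mathcal K$. Since $C\subseteq J\cap J'$, their sub-faces contain $\boldsymbol y''$ and $\boldsymbol y'''$. We compare the factors in (B.1).

- The factors $e^{-y_v}$ are the same for the pair $(\boldsymbol y,\boldsymbol y')$ as for the pair $(\boldsymbol y'',\boldsymbol y''')$.
- A non-core block on side $A$ lies in $A\cup S$, because its vertex in $C$, if there is one, has a neighbour in $A$. Likewise, a block on side $B$ lies in $S\cup B$. The factor of such a block passes unchanged to the graft that inherits it.
- A core block occurs in all four coloured sets with the same function $g$. This function is a product over vertices and edges, each contained in $A\cup S$ or in $S\cup B$. Hence $g(\boldsymbol y)g(\boldsymbol y')=g(\boldsymbol y'')g(\boldsymbol y''')$.

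Thus $\lambda_{J'',\kappa''}(\boldsymbol y'')\,\lambda_{J''',\kappa'''}(\boldsymbol y''')=\lambda(\boldsymbol y)\lambda(\boldsymbol y')>0$. Since at most one term of $\lambda$ is positive at any point, this is (2.3).

The last assertion of the theorem follows from (i), (ii) and Lemma 2.3(i). ∎

*Proof of Corollary 3.4.* Grafts create no new blocks, so every collection of the stated form satisfies $\overline{\mathcal R}=\mathcal R$.

Conversely, let $\mathcal R$ be compatible and contain all singletons. Let $\mathcal F$ consist of the blocks of its members. Grafts along singleton cores do not depend on colours, so $\mathcal R$ is closed under them. A connected set $J$ with several blocks has at least two end blocks, that is, blocks $F$ that meet the union of the others in a single vertex $v$. Put $J^-=J\setminus(F\setminus\{v\})$.

Grafting $J$ with $\{v\}$ gives $J^-$. By repeatedly removing end blocks, we can reduce a member of $\mathcal R$ to any one of its blocks, so $\mathcal F\subseteq\mathcal R$. Grafting $J^-$ with $F$ along $\{v\}$ gives $J$. By induction on the number of blocks, $\mathcal R$ contains every connected set whose blocks are in $\mathcal F$. ∎

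*Proof of Proposition 3.5.* We may assume that the members of $\mathcal R$ are connected. We first show that the colourings of a given $J$ in $\mathcal K$ form a product set. Let $\kappa,\kappa'$ be two of them and let $F$ be a block. Start from $\kappa'$. For each $v\in F$, use a graft with core $\{v\}$ to import from $\kappa$ the branches at $v$ that do not contain $F$. The result equals $\kappa'$ on $F$ and $\kappa$ elsewhere, which proves the product property.

*Algorithm.* Keep a list of colours $L(J,F)$ for each $J\in\mathcal R$ and each block $F$ of $J$, initially $\{J\}$. A coloured set is *listed* if its underlying set is in $\mathcal R$ and its colours are in the lists. A common block of $J,J'\in\mathcal R$ is *shared* if its two lists intersect. A *test core* at $v\in J\cap J'$ is the largest core that can be grown from $v$ using shared blocks, with at most one specified block forbidden. Each pair has $O(d^2)$ test cores.

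For each ordered pair, each test core $C$ and each component $B$ of $(J\cup J')\setminus C$, form $J''$ as in (3.2). Reject if $J''\notin\mathcal R$. Otherwise add to $L(J'',F)$ the colours that $F$ can inherit. These are $L(J,F)\cap L(J',F)$ on the core, $L(J,F)$ on side $A$, and $L(J',F)$ on side $B$. Repeat until no list grows, and then accept. There are at most $d|\mathcal R|^2+1$ rounds.

*Correctness.* By the product property, all listed sets are in $\mathcal K$, so a rejection is correct. Suppose the algorithm accepts. We show by induction on $|B|$ that every graft of listed sets is listed, which gives $\overline{\mathcal R}=\mathcal R$. The case $B=\emptyset$ is trivial. If $B$ is disconnected, the graft is a composition of two grafts with the same core and smaller $B$.

Let $B$ be connected, and fix a block $F$ of $J''$ if there is one. Let $C'\supseteq C$ be the test core at a vertex of $C$ that forbids $F$ if $F$ is a non-core block, and forbids nothing otherwise. Recolour the additional core blocks in $J$ and $J'$ with colours common to their two lists. The graft along $C'$, with sides $A\setminus C'$ and $B\setminus C'$, has the same underlying set $J''$ and gives $F$ the same colour. If $B\setminus C'=B$, the algorithm has examined this graft. Otherwise, the induction hypothesis applies to it. In both cases, $J''\in\mathcal R$ and the colour of $F$ is in its list. ∎

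## C Proofs of Section 4

*Proof of Theorem 4.2, from 1 to 3.* Condition (P1) is Lemma 2.3(i). Take a finite version of the density $\lambda$. For each separation $(A,S,B)$ and each $s\in S$, conditional independence under $P_s$ yields non-negative functions $g,h$ such that
$$
\lambda(\boldsymbol y)=g(\boldsymbol y_A,\boldsymbol y_S)\,h(\boldsymbol y_S,\boldsymbol y_B)\qquad\text{for $\upsilon$-almost all }\boldsymbol y\text{ with }y_s>0. \tag{C.1}
$$
For $\boldsymbol z\in(0,\infty)^D$, let $\boldsymbol z^J\in\mathbb A_J$ agree with $\boldsymbol z$ on $J$. Call $\boldsymbol z$ *good* if, for every non-empty $J$:

- all the factorizations (C.1) with $s\in J$ hold at $\boldsymbol z^J$;
- $\lambda((\boldsymbol z+\boldsymbol 1)^J)=e^{-1}\lambda(\boldsymbol z^J)$;
- $\lambda(\boldsymbol z^J)>0$ if and only if $J\in\mathcal R$.

These are finitely many conditions, each failing only on a Lebesgue null set. We can therefore choose $\boldsymbol z_0$ such that $\boldsymbol z_k=\boldsymbol z_0+\boldsymbol e_1+\dots+\boldsymbol e_k$ is good for $k=0,\dots,d$.

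Let $(J,J',K)$ be an exchange. Apply (C.1) with $A=K$, $B=(J\triangle J')\setminus K$ and $s\in J\cap J'$. This gives
$$
\lambda(\boldsymbol z_k^{J})\,\lambda(\boldsymbol z_k^{J'})=\lambda(\boldsymbol z_k^{J\triangle K})\,\lambda(\boldsymbol z_k^{J'\triangle K}).
$$
The left side is positive. Hence (P2) holds, and $f_k(J)=\ln\lambda(\boldsymbol z_k^J)$ is additive on $\mathcal R$.

Put $b_j=f_{j-1}-f_j$. This function is additive and vanishes when $j\notin J$. Moreover, $\sum_jb_j=f_0-f_d=1$, because $\boldsymbol z_d=\boldsymbol z_0+\boldsymbol 1$.

Finally, let $J\neq J'$ be members of $\mathcal R$ that contain $j$ and have the same trace on $N[j]$. Since both are connected, this trace contains some $s\in N(j)$. Use (C.1) with $A=\{j\}$ and $S=N(j)$. The factor $h$ cancels in $f_{j-1}-f_j$, and the arguments of $g$ are the same for $J$ and $J'$. So $b_j(J)=b_j(J')$, which proves (P3). ∎

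*Proof of Proposition 4.5.* Let $q_J$ be the exponent in (2.2), viewed as a polynomial on $\mathbb R^D$. Consider a separation $(A,S,B)$ and sets $J,J'\in\mathcal R$ with the same non-empty trace on $S$. With $K=(J\triangle J')\cap A$, the triple $(J,J',K)$ is an exchange, and every exchange arises in this way. Under (P2), the two sides of (2.3) vanish together. Where they do not, (2.3) reads
$$
q_J(\boldsymbol x_A,\boldsymbol x_S,\boldsymbol x_B)+q_{J'}(\boldsymbol x'_A,\boldsymbol x_S,\boldsymbol x'_B)=q_{J'\triangle K}(\boldsymbol x_A,\boldsymbol x_S,\boldsymbol x'_B)+q_{J\triangle K}(\boldsymbol x'_A,\boldsymbol x_S,\boldsymbol x_B). \tag{C.2}
$$

Suppose the stated conditions hold. A monomial that involves $x_j$, $j\in A$, involves no variable indexed by $B$. It has the same coefficient in $q_J$ and $q_{J'\triangle K}$, because these two sets agree on $A\cup S\supseteq N[j]$. The same argument applies to monomials involving $\boldsymbol x'_A$, $\boldsymbol x_B$ or $\boldsymbol x'_B$. The remaining monomials involve only $\boldsymbol x_S$ and cancel by additivity. So (C.2) holds, and Lemma 2.3(ii) applies.

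Conversely, suppose the measure is Markov. Conditions (P1) and (P2) hold by the preceding proof. By (C.1), the identity (C.2) holds almost everywhere on an open set, and hence as an identity of polynomials. Setting $\boldsymbol x'=\boldsymbol x$ shows that all coefficients are additive.

Now take $A=\{j\}$ and $S=N(j)$. Let $J,J'$ contain $j$ and have the same trace on $N[j]$. If this trace is $\{j\}$, then $J=J'=\{j\}$ and there is nothing to prove. Otherwise (C.2) applies with $K=\emptyset$. Differentiating in $x_j$ gives
$$
\partial_jq_J(x_j,\boldsymbol x_S,\boldsymbol x_B)=\partial_jq_{J'}(x_j,\boldsymbol x_S,\boldsymbol x'_B).
$$
Comparing coefficients yields $b_j(J)=b_j(J')$ and $\Theta_{ij}(J)=\Theta_{ij}(J')$, with $\Theta_{ij}(J)=0$ for $i\in B$. ∎

*End of the proof of Theorem 4.2.* Statement 2 implies statement 1. Assume statement 3. In (2.2), take $c=0$, take $b_j$ from (P3), and let $\Theta(J)$ be the Laplacian matrix of the subgraph induced by $J$. By (P1), its kernel consists of the constant vectors. Each $\Theta_{ij}$ is a linear combination of the indicators $\mathbf 1\{\{j,k\}\subseteq J\}$, $k\in N(j)$, so it is local at $j$. It vanishes if $i\notin N[j]$. Proposition 4.5 gives statement 2. ∎

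*Proof of Corollary 4.6.* Let $G$ be decomposable, and let $(J,J',K)$ be an exchange between connected sets. The function $\operatorname{eu}$ is a sum of clique functions, so
$$
\operatorname{eu}(J\triangle K)+\operatorname{eu}(J'\triangle K)=2 .
$$
Both sets contain $J\cap J'\ne\emptyset$, and $\operatorname{eu}$ counts components. Both are therefore connected, which is (P2). Example 4.4 gives (P3). Thus 1 implies 2, and clearly 2 implies 3.

Assume 3, and let $v_1,\dots,v_n$ be a chordless cycle with $n\ge4$. For $2\le k\le n-2$, the singleton $\{v_{k+1}\}$ is a component of $\{v_1,\dots,v_k\}\triangle\{v_k,v_{k+1}\}$. By (P2) and induction, $J=\{v_1,\dots,v_{n-1}\}$ is an extreme direction. In the same way, so is $J'=\{v_{n-1},v_n,v_1\}$. Since $\{v_n\}$ is a component of $J\triangle J'$, the disconnected set $\{v_1,v_{n-1}\}$ is an extreme direction. This contradicts (P1). ∎

*Proof of Theorem 4.7.* For the second assertion, apply Corollary 4.6 to a decomposable graph that contains $H$ and has cliques of size at most $\operatorname{tw}(H)+1$.

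For the first, let $\mathcal C$ be the collection of sets that are connected in $H$, and let $\mathcal C_j$ consist of those containing $j$. Write $\partial U$ for the set of vertices outside $U$ that have an $H$-neighbour in $U$. Let the functions $b_j$ be as in (P3). Cliques are those of $G$.

*Step 1: inversion.* By downward induction on $|U|$, there are unique numbers $\gamma_j(U)$, $U\in\mathcal C_j$, such that
$$
b_j(J)=\sum_{U\in\mathcal C_j,\ U\supseteq J}\gamma_j(U),\qquad J\in\mathcal C_j. \tag{C.3}
$$
If $U\in\mathcal C_j$, then $U\cup M\in\mathcal C_j$ for every $M\subseteq\partial U$. Therefore
$$
\sum_{M\subseteq\partial U}(-1)^{|M|}b_j(U\cup M)=\sum_{V\in\mathcal C_j,\ V\supseteq U}\gamma_j(V)\sum_{M\subseteq V\cap\partial U}(-1)^{|M|}=\gamma_j(U). \tag{C.4}
$$
The last equality holds because a set $V\in\mathcal C$ that strictly contains $U$ meets $\partial U$.

*Step 2: only cliques contribute.* If some $u\in\partial U$ is not adjacent to $j$ in $G$, the terms on the left of (C.4) cancel in pairs by locality. If distinct $u,w\in\partial U$ are not adjacent in $G$, then $(U\cup M,\ U\cup M\cup\{u,w\},\ \{u\})$ is an exchange for each $M\subseteq\partial U\setminus\{u,w\}$. The terms then cancel in groups of four by additivity. Hence $\gamma_j(U)=0$ unless $\partial U\cup\{j\}$ is a clique.

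For $U\in\mathcal C_j$ and $J\in\mathcal C\cup\{\emptyset\}$, we have
$$
\mathbf 1\{j\in J\subseteq U\}=\mathbf 1\{J\cap\partial U=\emptyset\}-\mathbf 1\{J\cap(\partial U\cup\{j\})=\emptyset\}.
$$
Insert this in (C.3), sum over $j$ and use (4.2). We obtain real numbers $\alpha_Q$, indexed by the cliques including the empty one, such that
$$
\mathbf 1\{J\ne\emptyset\}=\sum_Q\alpha_Q\,\mathbf 1\{J\cap Q=\emptyset\},\qquad J\in\mathcal C\cup\{\emptyset\}. \tag{C.5}
$$

*Step 3: a large clique.* The theorem of Seymour and Thomas (1993) provides sets $J_1,\dots,J_n\in\mathcal C$, $n\ge1$, with two properties. All unions $J_i\cup J_k$ are in $\mathcal C$, and every set that meets all the $J_i$ has at least $\operatorname{tw}(H)+1$ elements.

For each $M\subseteq\{1,\dots,n\}$, the union $\bigcup_{i\in M}J_i$ is then in $\mathcal C\cup\{\emptyset\}$. Evaluate (C.5) at this union, multiply by $(-1)^{|M|}$ and sum over $M$. This gives
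$$
-1=\sum_Q\alpha_Q\prod_{i=1}^n\big(1-\mathbf 1\{J_i\cap Q=\emptyset\}\big).
$$
So some clique meets all the $J_i$, and it has at least $\operatorname{tw}(H)+1$ vertices. ∎

## D Proofs of Section 5

*Proof of Theorem 5.1.* (i) Let $J$ be a finite extreme direction and fix an axis $i$. Let $C$ be the set of sites of $J$ at which $x_i$ is maximal; the minimal case is identical. Let $\sigma$ be the reflection in the hyperplane through $C$ orthogonal to that axis.

We have $J\cap\sigma J=C$, and the sets $J\setminus C$ and $\sigma J\setminus C$ are non-adjacent. For $v\in C$, the map $\sigma$ carries $P_{v,J}$ to $P_{v,\sigma J}$ and fixes every site of $C$. So $\boldsymbol Y_C$ has the same law under both. Lemma A.1(ii), applied with both orders of the two sides, shows that
$$
C\quad\text{and}\quad J\cup\sigma J\quad\text{are extreme directions.} \tag{D.1}
$$

Let $k\ne i$. By (D.1) applied to $J\cup\sigma J$, the sites of that set at which $x_k$ is maximal form an extreme direction. This set is connected and $\sigma$-invariant. Since an edge changes $x_i$ by at most one, it meets the mirror, and hence meets $C$. The same holds for the minimum of $x_k$. The bounding box of $C$ is therefore the whole corresponding side of the bounding box of $J$.

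Iterate this over all axes but one. For each segment $I$ in the definition of the frame, $J\cap I$ is an extreme direction with bounding box $I$. Being connected, it equals $I$. Thus $J$ contains the frame, and each such segment is an extreme direction.

If $\Lambda(y_0>0,\,y_x>0)=0$, then $\Lambda(y_0>-\infty,\,y_x>-\infty)=0$ by homogeneity. Suppose this holds for all but finitely many $x$. By translation invariance, $\Lambda$ is then concentrated on sub-faces $\mathbb A_J$ with $J$ of bounded diameter. The passage from $J$ to $J\cup\sigma J$ doubles the extent along an axis, so all extreme directions are singletons. This proves (i).

(ii) The proof of (i) applies. If the finite extreme directions are not all segments parallel to one axis, it yields extreme directions that are non-degenerate segments along two different axes, say the first two. By translation and doubling, we may take them to be
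$$
I_1=\{0,\dots,p\}\boldsymbol e_1,\qquad I_2=\{0,\dots,q\}\boldsymbol e_2,\qquad p,q\ge2 .
$$
Put $L=I_1\cup(I_2+p\boldsymbol e_1)$, $L'=I_2\cup(I_1+q\boldsymbol e_2)$ and $w=p\boldsymbol e_1+q\boldsymbol e_2$. Let $\xi_1\sim\nu_{I_1}$ and $\xi_2\sim\nu_{I_2}$ be independent. Let $\delta_i$ be the increment of $\xi_i$ from $0$ to the other end of $I_i$.

In the rook graph, the two arms of $L$ are non-adjacent once the corner is removed. Apply Lemma A.1(i) with $C$ the corner, together with (A.1) and translation invariance. It shows that the profile on $L$ made of $\xi_1$ and the translate of $\xi_2$ is admissible. Likewise, the profile on $L'$ made of $\xi_2$ and the translate of $\xi_1$ is admissible.

Both profiles have increment $\delta_1+\delta_2$ from $0$ to $w$. Let $Z$ be an independent unit exponential variable. The law of $(Z,Z+\delta_1+\delta_2)$ is then absolutely continuous with respect to the laws of $(Y_0,Y_w)$ under both $P_{0,L}$ and $P_{0,L'}$. These two laws are therefore not mutually singular.

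Since $p,q\ge2$, the sets $A=L'\setminus\{0,w\}$ and $B=L\setminus\{0,w\}$ are non-adjacent. Lemma A.1(ii), with $J=L$ and $J'=L'$, shows that $\{0,w\}$ is an extreme direction. This contradicts Lemma 2.3(i).

If $\Lambda$ is isotropic and $m\ge2$, a non-degenerate segment along one axis gives one along another. Only singletons remain. ∎

*Proof of Proposition 5.2.* Boxes are connected. To check (P2), let $J,J'$ be intersecting boxes and put $M=J\cap J'$. For an axis $i$ and a sign $\varepsilon$, let $R_{i,\varepsilon}$ be the part of $J\cup J'$ lying beyond the corresponding side of $M$. At most one of $J,J'$ extends beyond that side. So $R_{i,\varepsilon}$ is either empty or a box that contains the whole layer next to this side of $M$. The union of these sets is $J\triangle J'$.

Suppose that $R_{i,\varepsilon}$ and $R_{k,\varepsilon'}$ are non-empty, with $i\ne k$. Take $x\in M$ on both sides in question. The sites $x+\varepsilon\boldsymbol e_i\in R_{i,\varepsilon}$ and $x+\varepsilon'\boldsymbol e_k\in R_{k,\varepsilon'}$ are adjacent in the queen graph. Hence $J\triangle J'$ is connected if the boxes differ along at least two axes, and exchanges are then trivial. If they differ along one axis only, an exchange swaps endpoints of two intersecting intervals and produces boxes. This proves (P2).

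Define
$$
b_x(J)=\mathbf 1\{x\in J\}\prod_{i=1}^m\Big(1-\tfrac12\mathbf 1\{x+\boldsymbol e_i\in J\}-\tfrac12\mathbf 1\{x-\boldsymbol e_i\in J\}\Big)\ge0 .
$$
Each term in the expansion of the product involves $x$ and at most one neighbour per axis. These sites form a clique, so $b_x$ is local at $x$. For $J=\prod_iI_i$,
$$
\sum_xb_x(J)=\prod_{i=1}^m\big(|I_i|-(|I_i|-1)\big)=1 .
$$
In (2.2), use these weights, the Laplacian matrix of $J$ in the queen graph, and $c(J)=-|J|\ln5$. The density is isotropic and homogeneous. It satisfies (2.3) by the verification of (C.2), in which all sums are finite.

It remains to check that $\Lambda(y_0>0)<\infty$. Let $J\ni0$. Choose a spanning tree of $J$ rooted at $0$, with edge increments $t_e$. Then $\sum_xb_x(J)y_x=y_0+\sum_e\beta_et_e$ with $0\le\beta_e\le1$. Discarding the quadratic terms of all other edges gives
$$
\Lambda(\mathbb A_J\cap\{y_0>0\})\le5^{-|J|}\prod_e\int_{\mathbb R}\exp(-\beta_et-t^2/2)\,\mathrm dt\le\big(\sqrt{2\pi\mathrm e}/5\big)^{|J|}.
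$$
At most $n^{m+1}$ boxes of cardinality $n$ contain the origin, and $\sqrt{2\pi\mathrm e}<5$. The sum over $J$ is therefore finite, and Lemma 2.3(ii) completes the proof. ∎
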